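\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{The Computational Price of Instance-Dependent Hybrid Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training data are often corrupted in both features and labels. The Feature and Label Recovery (FLR) framework treats such hybrid noise by assuming that the clean one-hot labels are an exact linear function of the clean features. Its solver comes with a stationarity guarantee, and we ask whether any efficient solver can have a recovery guarantee. We allow an arbitrary perturbation of each feature vector of normalized $\ell_1$-norm at most $\gamma\le1/8$, and instance-dependent label errors of probability at most $\eta<1/2$. Under either noise alone, linear programming reaches clean test error $\eps$ in dimension $d$ in polynomial time. Under both, we show that every learner needs time $d^{\Omega(\log d/(\log\log d)^2)}$ for $\eps=1/d$, assuming exponential hardness of Learning with Errors. This holds for two classes and $\gamma=\eta=1/\log d$. For a fixed number of classes and fixed $\eta$, time $d^{O(1+\log(1/\eps)/\log(1/\gamma))}\poly(1/\eps)$ suffices. We prove unconditionally that this exponent is optimal up to a constant for statistical query algorithms when $1/d\le\eps\le\gamma^{C}$, for a constant $C$. The hard instances come from multiplicative secret sharing.
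\end{abstract}

\section{Introduction}
A classifier is rarely trained on the data that it is meant to describe. Sensors distort the features, annotators mistake the labels, and the two kinds of error usually occur in the same dataset. Wei et al.~\cite{flr} call this \emph{hybrid noise}. Their Feature and Label Recovery (FLR) model writes the observed feature and label matrices as
\begin{equation}\label{eq:flr}
\tilde{\bm X}=\bm X+\bm E_f,\qquad \tilde{\bm Y}=\bm X\bm Z+\bm E_l,\qquad \bm X\bm Z\in\{0,1\}^{n\times c},
\end{equation}
where $\bm E_f$ is small in $\ell_1$-norm and $\bm E_l$ is row-sparse. They relax the last constraint and solve the resulting problem by a non-convex ADMM. Their analysis gives convergence to a stationary point, under conditions on the iterates, and a uniform generalization bound in which the two noise levels enter additively. The natural improvement would be a polynomial-time solver that provably finds an accurate classifier once both noise levels are small.

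There are good reasons to expect one. The constraint in Eq.~\eqref{eq:flr} is much stronger than linear separability, because every clean score is exactly $0$ or $1$. Small feature noise alone is therefore removed by a linear program. The same is true of label noise alone, even when it depends on the instance. The known hardness results for such label noise~\cite{ckmy,dk,nt,dkmr} concern general halfspaces, whose scores are not confined to the vicinity of two values, so they do not apply.

We show that this improvement is nevertheless impossible under a standard lattice assumption. Our hard instance is a bag-of-words model in which every word belongs to one of two classes. A clean document uses only words of its own class, and the feature noise inserts a few more words. Documents and classifiers are both described by vectors of low-degree polynomials, and the first-class words of a noisy document correspond to the roots of their inner product. A low-degree polynomial vanishes either everywhere or almost nowhere, which makes all scores nearly one-hot. The noisy labels can be generated from noisy linear equations, without knowing the classifier. Our contributions are as follows.
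\begin{itemize}
\item We reduce noisy linear equations to learning under hybrid noise. Assuming exponential hardness of Learning with Errors (LWE), clean test error $1/d$ requires time $d^{\Omega(\log d/(\log\log d)^2)}$, even when both noise levels are $1/\log d$ and the learner may output any classifier.
\item For feature noise level $\gamma\le1/8$, a fixed label noise level and target error $1/d\le\eps\le\gamma^C$, we prove an unconditional statistical query (SQ) lower bound of $d^{\Omega(\log(1/\eps)/\log(1/\gamma))}$.
\item We adapt polynomial regression to attain this exponent. So polynomial time suffices when $\gamma=d^{-\Omega(1)}$, while SQ algorithms need superpolynomial resources when $\gamma=d^{-o(1)}$.
\end{itemize}
Both noises in our lower bounds depend on the instance, as Eq.~\eqref{eq:flr} permits. We make no hardness claim for independent Gaussian or Laplacian feature noise.

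\section{Related Work}
We recall the closest results on each kind of noise and the sources of our tools.

\subsection{Label Noise Learning}
Instance-dependent label noise of bounded rate is known as Massart noise. For halfspaces, Chen et al.~\cite{ckmy} prove a superpolynomial SQ lower bound for approaching the optimal error. Stronger SQ inapproximability results appear in~\cite{dk,nt}. The work closest to ours is that of Diakonikolas et al.~\cite{dkmr}, who derive hardness from subexponential LWE. We borrow their idea of producing Massart labels by rejection sampling. Their instances are already hard at constant excess error, which Theorem~\ref{thm:upper} shows to be impossible when the scores are nearly one-hot. On the positive side, exact linear functions can be recovered efficiently under Massart noise~\cite{dpt}. Our upper bound uses the $\ell_1$ polynomial regression of Kalai et al.~\cite{kkms}.

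\subsection{Feature Noise Learning}
Learning from corrupted attributes with a clean test distribution is a classical problem~\cite{gs}. For randomly erased attributes, a recent work~\cite{erasures} proves exponential sample lower bounds for margin halfspaces. That obstruction is statistical, whereas our instances can be learned from polynomially many examples. To our knowledge, no earlier work separates the computational cost of hybrid noise from that of its two parts in the model of Eq.~\eqref{eq:flr}.

Our features have one coordinate for each possible value of a block of symbols. This encoding is used by Bangachev et al.~\cite{bbtv} to reduce dense noisy equations to sparse ones. Multiplying polynomial shares is the idea of~\cite{bgw}, and it is extended to algebraic curves in~\cite{cc}. Our map from equations to examples is related to the middle product of~\cite{rsss}, and our decoder uses self-correction in the manner of~\cite{blr}.

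\section{Our Proposed Construction}
This section defines the learning problem, builds the hard instances, and gives the algorithm that nearly matches them. Logarithms are to base two.

\subsection{Model Formulation}
An \emph{instance} with parameters $(d,c,\gamma,\eta)$ consists of a matrix $\bm Z\in[-1,1]^{d\times c}$ and a distribution of row vectors $(\bm x,\bm y,\tilde{\bm x},\tilde{\bm y})$. The labels $\bm y,\tilde{\bm y}$ are one-hot, and almost surely
\begin{equation}\label{eq:model}
\bm y=\bm x\bm Z,\qquad \|\tilde{\bm x}-\bm x\|_1\le\gamma,\qquad \Pr(\tilde{\bm y}\ne\bm y\mid \bm x,\tilde{\bm x})\le\eta .
\end{equation}
Stacking $n$ independent rows gives Eq.~\eqref{eq:flr}. The bound on $\bm Z$ fixes the scale on which $\gamma$ is measured. We always assume $\gamma\le1/8$ and $\eta<1/2$, and we identify a one-hot vector with its class.

A \emph{learner} receives independent copies of $(\tilde{\bm x},\tilde{\bm y})$ and outputs a classifier $f$, not necessarily linear. It \emph{reaches error $\eps$} if, on every instance, $\Pr(f(\bm x)\ne\bm y)\le\eps$ holds with probability at least $1/2$ over the training. Its running time bounds both the training and one evaluation of $f$. An \emph{SQ learner} receives no examples. It asks for expectations of functions $\psi(\tilde{\bm x},\tilde{\bm y})\in[-1,1]$, which are answered up to an adversarial error $\tau$, called the tolerance.

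The source of hardness is the problem of \emph{noisy linear equations}. Here one must find $s\in\F_q^N$ from independent pairs $(\alpha,b)$, where $\alpha$ is a uniform linear form, $b=\alpha(s)+\zeta$, and $\zeta$ is independent noise. We only require a known set $I\subset\F_q$ such that
\begin{equation}\label{eq:noise}
|I|=(q+1)/2,\qquad \Pr(\zeta\notin I)\le\eta^2/8 .
\end{equation}

\subsubsection{Secret-Shared Projection from Feature to Label}
\begin{definition}
Let $q\ge9$ be an odd prime power, $k\ge1$ and $J<K$. A \emph{$(q,k,K,J)$-system} consists of a commutative $\F_q$-algebra $R$ without zero divisors, subspaces $L,W\subset R$, and $\F_q$-algebra homomorphisms $\phi_1,\dots,\phi_K:R\to\F_q$, such that
\begin{itemize}
\item $\dim L=k$, and $uv\in W$ for all $u,v\in L$;
\item every nonzero $w\in W$ has $\phi_i(w)=0$ for at most $J$ indices $i$.
\end{itemize}
\end{definition}
Note that $k\le\dim W\le J+1$. The basic example is the \emph{Reed--Solomon system}. There $L$ and $W$ are the polynomials of degree at most $k-1$ and $2k-2$, the $\phi_i$ are the evaluations at the points of $\F_q$, and $(K,J)=(q,2k-2)$. For computation, a system is given by the tables of $L\times L\to W$ and of the $\phi_i$ in fixed bases.

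Fix $m\ge2$, put $N=mk$, and identify $\F_q^N$ with $L^m$. For $a,s\in L^m$ define
\begin{equation}
\ip as=\sum_{\nu=1}^m a_\nu s_\nu\in W,\qquad V_s=\{a\in L^m:\ip as=0\}.
\end{equation}
We say that $a$ has class $1$ if $a\in V_s$, and class $2$ otherwise.

The features are indexed by pairs $(i,v)\in[K]\times\F_q^m$. If $d>Kq^m$, the remaining features are always zero. Feature $(i,v)$ has class $1$ if $v\cdot\phi_i(s)=0$ and class $2$ otherwise, where $\phi_i$ acts coordinatewise. The corresponding row of $\bm Z$ is the one-hot vector of this class. For $S\subset[K]$ let
\begin{equation}
\bm x(a,S)=\frac1{K-J}\sum_{i\in S}\bm e_{(i,\phi_i(a))},
\end{equation}
where the $\bm e_{(i,v)}$ are the standard basis vectors.

Call $S$ \emph{admissible} for $a$ if $|S|=K-J$ and all features of $\bm x(a,S)$ have the class of $a$. Since $\phi_i(a)\cdot\phi_i(s)=\phi_i(\ip as)$, every set of size $K-J$ is admissible when $a\in V_s$. When $a\notin V_s$, a set of this size is admissible exactly if it avoids the at most $J$ indices at which $\ip as$ vanishes. In particular, an admissible set always exists.

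\subsubsection{Hybrid Noise Generation}
Call a linear form $\lambda:W\to\F_q$ \emph{regular} if the bilinear form $(u,v)\mapsto\lambda(uv)$ on $L$ is nondegenerate. Regular forms exist by Lemma~\ref{lem:valid}. One training example is generated as follows.
\begin{enumerate}
\item Draw an equation $(\alpha,b)$ and an independent uniform regular $\lambda$.
\item Find the unique $a\in L^m$ with $\lambda(\ip a{s'})=\alpha(s')$ for all $s'\in L^m$.
\item Choose one of three actions. With probability $\eta/8$, set $\tilde{\bm y}$ to class $1$. With probability $\frac12\mathbf 1[b\notin I]$, set it to class $2$. With the remaining probability, return to Step 1.
\item Output $(\tilde{\bm x},\tilde{\bm y})$, where $\tilde{\bm x}=\bm x(a,[K])$.
\end{enumerate}
This procedure does not use $s$. The unobserved clean example is $\bm x=\bm x(a,S)$, with $\bm y$ the class of $a$. Here $S$ is uniform among the sets admissible for $a$, independently of $\tilde{\bm y}$ given $a$. We denote this instance by $\mathcal P_s$.

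\subsection{Optimization}\label{sec:alg}
The following algorithm applies to every instance of Eq.~\eqref{eq:model}. Put $\delta=(1-2\eta)\eps/(40c)$, and let $\ell$ be the least positive odd integer with $(5\gamma)^{\ell/2}\le\delta$.

\medskip\noindent\textbf{Recover $\bm Y$:} For each class $j$, find a polynomial $g_j$ of degree at most $\ell$ that minimizes $\sum_i|g_j(\tilde{\bm x}_i)-\tilde{\bm Y}_{ij}|$. Choose $t_j\in[0,1]$ so that $\hat{\bm Y}_{ij}=\mathbf 1[g_j(\tilde{\bm x}_i)>t_j]$ disagrees with $\tilde{\bm Y}_{ij}$ for as few $i$ as possible.

\medskip\noindent\textbf{Recover $\bm Z$:} Writing $\hat{\bm z}_j$ for the $j$-th column of $\hat{\bm Z}$, solve
\begin{equation}\label{eq:lp}
\min_{\hat{\bm Z}\in[-1,1]^{d\times c}}\ \sum_{i,j}\max\bigl\{|\tilde{\bm x}_i\hat{\bm z}_j-\hat{\bm Y}_{ij}|-\gamma,\,0\bigr\},
\end{equation}
and output $f(\bm x)=\arg\max_j\bm x\hat{\bm z}_j$.

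\medskip
Both minimizations are linear programs. As usual, the running times below omit a polynomial factor in the bit length of the input numbers.

\section{Theoretical Analyses}
We first state the reduction and its consequences, then the unconditional lower bound, and finally the upper bound. The proofs are in the Appendix.

\subsection{Hardness for General Learners}
\begin{theorem}\label{thm:red}
Let a $(q,k,K,J)$-system be given, and let $m\ge2$ and $\eta>0$. Suppose that
\begin{equation}\label{eq:cond}
d\ge Kq^m,\qquad \gamma\ge\frac{J}{K-J},\qquad \eps\le\eps_0:=\frac{\eta}{64\binom KJq^{J+1}} .
\end{equation}
If a learner reaches error $\eps$ in time $T$ for the parameters $(d,2,\gamma,\eta)$, then noisy linear equations in dimension $mk$ that satisfy Eq.~\eqref{eq:noise} can be solved with probability at least $1/3$ in time $T\cdot\poly(d/\eps_0)$.
\end{theorem}

We apply this under two assumptions. Each refers to finding a uniform secret with probability $1/3$, for all large $N$, by a possibly non-uniform algorithm.
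\begin{itemize}
\item \emph{Exponential LWE.} If $q\in[N^2,2N^2]$ is prime and $\zeta$ is a rounded Gaussian of standard deviation $N$, then time $2^{\Omega(N)}$ is needed.
\item \emph{Near-exponential Learning Parity with Noise (LPN).} For every fixed field, if $\zeta$ is uniform with a fixed positive probability and zero otherwise, then time $2^{\Omega(N/\log N)}$ is needed.
\end{itemize}
Both say that the exponents of the best known algorithms have the right order~\cite{bkw,bbtv}. The first is also supported by Regev's quantum reduction from worst-case lattice problems~\cite{regev}.

\begin{theorem}\label{thm:crypto}
Let $d$ be large, $c=2$ and $\eps\ge1/d$, and let $C$ be a sufficiently large constant.
\begin{enumerate}
\item Assume exponential LWE. If $\gamma,\eta\ge1/\log d$ and $\log(1/\eps)\ge C(\log\log d)^2$, then reaching error $\eps$ takes time
\[ d^{\,\Omega(\log(1/\eps)/(\log\log d)^2)}.\]
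\item Assume near-exponential LPN, and fix $\gamma,\eta>0$, on which the constants may depend. If $\log(1/\eps)\ge C\log\log d$, then reaching error $\eps$ takes time
\[ d^{\,\Omega(\log(1/\eps)/\log\log d)}.\]
\end{enumerate}
\end{theorem}

Much less is needed to exclude polynomial time. The proof of the first part with $\eps=1/d$ turns a $\poly(d/\eps)$-time learner into a $2^{O(\sqrt N\log N)}$-time algorithm for LWE, for infinitely many $N$. Theorem~\ref{thm:crypto} also has three further consequences.

\emph{Recovering the training labels is equally hard.} Suppose that a method receives $n\ge C'd/\eps^2$ examples, for a large constant $C'$, and with probability $2/3$ returns $\bm Y$ with at most $\eps n/20$ wrong rows. By Lemma~\ref{lem:lp}, one more linear program makes it a learner that reaches error $\eps$. So the same lower bounds hold for this task.

\emph{Polynomially small rank does not help.} Applying the theorem in dimension $\lfloor d^{0.01}\rfloor$ and adding zero features gives quasi-polynomial hardness when $\mathrm{rank}(\bm X)\le d^{0.01}$.

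\emph{Massart halfspaces stay hard at almost the largest possible margin.} On $\mathcal P_s$, the difference $\bm w$ of the two columns of $\bm Z$ classifies $\tilde{\bm x}$ correctly, and $|\tilde{\bm x}\bm w|\ge(1-2\gamma)\|\tilde{\bm x}\|_1\|\bm w\|_\infty$. Lemma~\ref{lem:decode} also covers classifiers that are tested on $\tilde{\bm x}$. So the first bound holds for approximating a Massart halfspace to error $\eps$ when its $\ell_1/\ell_\infty$ margin is $1-2/\log d$.

\subsection{Statistical Query Lower Bound}
\begin{theorem}\label{thm:sq}
For every $\eta\in(0,1/2)$ there is a constant $C$ with the following property. Let $c=2$, $0<\gamma\le1/8$ and $1/d\le\eps\le\gamma^C$. Every SQ learner that reaches error $\eps$ with $Q$ queries of tolerance $\tau$, even only on instances with $\|\bm x\|_1=1$, satisfies
\[ Q/\tau^2\ \ge\ d^{\,\Omega(\log(1/\eps)/\log(1/\gamma))}.\]
\end{theorem}

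\subsection{Matching Upper Bound}
\begin{theorem}\label{thm:upper}
Let $\delta$ and $\ell$ be as in Section~\ref{sec:alg}. Thus $\ell=O(1+\log(1/\delta)/\log(1/\gamma))$, and $\ell=1$ if $\gamma=0$.
\begin{enumerate}
\item The algorithm of Section~\ref{sec:alg} reaches error $\eps$ with $\poly((d+1)^\ell/\delta)$ examples and time.
\item If $\eta=0$, then time $\poly(d/\delta)$ suffices.
\item With unlimited time, $\poly(d/\delta)$ examples always suffice.
\item On instances with $\|\bm x\|_1\le1$, the bounds in parts 1 and 2 also hold for $Q$ and $1/\tau$ of an SQ learner.
\end{enumerate}
\end{theorem}

Hence each noise alone is tractable, and the cost of combining them is computational. In the range of Theorem~\ref{thm:sq}, the SQ complexity on instances with $\|\bm x\|_1\le 1$ is $d^{\Theta(\log(1/\eps)/\log(1/\gamma))}$. For fixed $\gamma$ and $\eta$, the exponents in Theorem~\ref{thm:crypto} are optimal up to their $\log\log d$ factors. If $\gamma\le d^{-\beta}$ for a fixed $\beta>0$, then $(d+1)^\ell=\poly(d/\delta)$ and the algorithm is polynomial. If $\gamma=d^{-o(1)}$, then Theorem~\ref{thm:sq} with $\eps=1/d$ is superpolynomial.

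\section{Conclusion}
We studied how far the guarantees of FLR can be strengthened, and reached three conclusions. 1) Under exponential LWE, no polynomial-time solver can guarantee error $1/d$, even when both noise levels tend to zero like $1/\log d$. 2) For SQ algorithms, a fixed label noise level and $1/d\le\eps\le\gamma^C$, the exponent of $d$ has order $\log(1/\eps)/\log(1/\gamma)$. 3) Removing either noise, or making the feature noise polynomially small, restores polynomial time. These results do not contradict the stationarity and generalization theorems of~\cite{flr}. They limit what those theorems can be upgraded to. Whether the $\log\log d$ factors can be removed for general learners remains open.

\appendix
\section{Supplementary Material}
We prove the four theorems in order, keeping the notation of the main text.

\subsection{The Proof of the Reduction (Theorem~\ref{thm:red})}
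We need two lemmas. The first shows that $\mathcal P_s$ belongs to the model. For a uniform regular $\lambda$, put $r_s(a)=\Pr_{\lambda,\zeta}(\lambda(\ip as)+\zeta\notin I)$.

\begin{lemma}\label{lem:valid}
A uniform linear form on $W$ is regular with probability at least $1-1/(q-1)$. The pair $(a,\tilde{\bm y})$ produced by the generator has the distribution
\begin{equation}\label{eq:law}
P_s(a,1)=\frac{q^{-N}}{\kappa_s}\cdot\frac\eta8,\qquad P_s(a,2)=\frac{q^{-N}}{\kappa_s}\cdot\frac{r_s(a)}2,
\end{equation}
with a normalizing constant $\kappa_s\in[\eta/8,1]$. Moreover, $\mathcal P_s$ satisfies Eq.~\eqref{eq:model} with $\gamma=J/(K-J)$, and $\|\bm x\|_1=1$.
\end{lemma}
\begin{proof}
For nonzero $u\in L$, the subspace $uL\subset W$ has dimension $k$, because $R$ has no zero divisors. A uniform form vanishes on it with probability $q^{-k}$. A union bound over the $(q^k-1)/(q-1)$ lines in $L$ proves the first claim.

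For each regular $\lambda$, the map $\alpha\mapsto a$ in Step 2 is a bijection. Before Step 3, $a$ is therefore uniform and independent of $(\lambda,\zeta)$, and $b=\lambda(\ip as)+\zeta$. This gives Eq.~\eqref{eq:law}, where $\kappa_s$ is the probability that one round is accepted.

For admissible $S$, the vector $\bm x(a,S)$ has $K-J$ entries equal to $1/(K-J)$, all on features of the class of $a$. Thus $\|\bm x\|_1=1$ and $\bm x\bm Z=\bm y$. The vector $\tilde{\bm x}$ has $J$ further such entries, so $\|\tilde{\bm x}-\bm x\|_1=J/(K-J)$.

It remains to bound the label noise. If $a\in V_s$, then $r_s(a)\le\eta^2/8$, so the odds of a wrong label are $4r_s(a)/\eta\le\eta$. If $a\notin V_s$, a uniform form takes a uniform value at $\ip as$. Conditioning on regularity gives
\[ r_s(a)\ge\frac{q-1}{2q}-\frac1{q-1}\ge\frac49-\frac18\ge\frac14, \]
so the odds of a wrong label are $\eta/(4r_s(a))\le\eta$. A probability is at most its odds. The bound thus holds given $(a,S)$, and hence given $(\bm x,\tilde{\bm x})$.
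\end{proof}

The second lemma extracts the secret from a classifier. The reduction cannot generate clean test examples, since it does not know which sets are admissible. It therefore tries all of them. Define
\begin{equation}
G_f=\{a\in L^m:\ f(\bm x(a,S))=1\text{ for every }S\subset[K]\text{ with }|S|=K-J\}.
\end{equation}
This set does not depend on $s$.

\begin{lemma}\label{lem:decode}
Suppose that $\Pr(f(\bm x)\ne\bm y)\le\eps_0$ on $\mathcal P_s$. Write $G=G_f$ and $V=V_s$.
\begin{enumerate}
\item We have $|V|\ge q^{N-J-1}$ and $|G\triangle V|\le|V|/8$.
\item For $u$ uniform in $G$, the probability that $a+u\in G$ is at least $3/4$ if $a\in V$, and at most $1/4$ otherwise.
\item The subspace $V^\perp=\{s'\in L^m:\ip a{s'}=0\text{ for all }a\in V\}$ contains $s$ and has at most $q^k$ elements.
\end{enumerate}
In particular, a fixed $f$ has error at most $\eps_0$ for at most $q^k$ secrets. The same conclusions hold if instead $\Pr(f(\tilde{\bm x})\ne\bm y)\le\eps_0$ and $G=\{a:f(\bm x(a,[K]))=1\}$.
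\end{lemma}
\begin{proof}
1. The space $V$ is the kernel of a linear map into $W$, and $\dim W\le J+1$. This bounds $|V|$. If $a\in V\setminus G$, then $f$ outputs class $2$ for some $S$ of size $K-J$, and all such sets are admissible. If $a\in G\setminus V$, then $f$ outputs class $1$ for all such sets, and at least one is admissible. In both cases $f$ errs on an admissible pair $(a,S)$. By Eq.~\eqref{eq:law}, each admissible pair has probability at least $\frac\eta8q^{-N}/\binom KJ$. Therefore
\[ |G\triangle V|\le\frac8\eta\binom KJq^N\eps_0=\frac{q^{N-J-1}}8\le\frac{|V|}8 .\]
For a classifier tested on $\tilde{\bm x}$, the same count holds without the binomial factor.

2. The total variation distance between the uniform distributions on $G$ and $V$ is $1-|G\cap V|/\max(|G|,|V|)\le1/8$. Now let $u$ be uniform in $V$. If $a\in V$, then $a+u$ is uniform in $V$, so it lies in $G$ with probability at least $7/8$. If $a\notin V$, then $a+u$ is uniform on a coset disjoint from $V$, so it lies in $G$ with probability at most $1/8$. Passing back to $u\in G$ changes each probability by at most $1/8$.

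3. Clearly $s\in V^\perp$. If $s=0$, then $V=L^m$ and $V^\perp=\{0\}$. Otherwise choose $\nu$ with $s_\nu\ne0$. For $\mu\ne\nu$, the vector with $a_\mu=s_\nu$, $a_\nu=-s_\mu$ and all other entries zero lies in $V$. So every $s'\in V^\perp$ satisfies $s_\nu s'_\mu=s_\mu s'_\nu$. As $R$ has no zero divisors, $s'$ is determined by $s'_\nu\in L$.

Finally, part 2 shows that $f$ determines $V$, and hence $V^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
By Lemma~\ref{lem:valid}, we can generate independent examples of $\mathcal P_s$, using at most $8/\eta$ equations per example in expectation. We run the learner on them. With probability at least $1/2$ its output $f$ satisfies the hypothesis of Lemma~\ref{lem:decode}, and we assume that it does.

Membership in $G$ takes $\binom KJ$ evaluations of $f$. Since $G$ has density at least $\frac78q^{-J-1}$, we can sample it by rejection. By part 2 of the lemma, a majority vote decides membership in $V$, with error exponentially small in the number of votes. We use this test to draw $2N$ uniform elements of $V$ by rejection. By a union bound over the hyperplanes of $V$, they span $V$ except with probability at most $q^{-N}$. Solving a linear system then gives $V^\perp$, a list of at most $q^k$ candidates that contains $s$.

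We test each candidate $s'$ on fresh equations. The event $b-\alpha(s')\in I$ has probability at least $31/32$ if $s'=s$, and $(q+1)/(2q)\le5/9$ otherwise. By Hoeffding's inequality, $O(k\log q)$ equations identify $s$ with probability $0.99$.

The quantities $1/\eta$, $\binom KJ$, $q^{J+1}$ and $q^k$ are at most $1/\eps_0$, and $N,K\le d$. So the expected time is $T\cdot\poly(d/\eps_0)$, including enough votes to make all membership tests correct with probability $0.99$. Stopping after $100$ times this bound leaves a success probability above $1/3$.
\end{proof}

\subsection{The Proof of the Time Lower Bounds (Theorem~\ref{thm:crypto})}
The first part uses Reed--Solomon systems. For the second part and for Theorem~\ref{thm:sq}, we need a field whose size depends only on $\gamma$. We use the following known fact about the modular curves $X_0(\rho)$.

\begin{lemma}[\cite{ihara,tvz}]\label{lem:curve}
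For distinct primes $p$ and $\rho$, there is a smooth projective absolutely irreducible curve over $\F_{p^2}$ of genus at most $(\rho+1)/12$ with at least $(p-1)(\rho+1)/12$ rational points.
\end{lemma}

\begin{lemma}\label{lem:param}
Fix $\eta>0$, and let $C=C(\eta)$ be large. Let $1/d\le\eps\le\gamma^C$, let $p\in[21/\gamma,42/\gamma]$ be prime, and put $q=p^2$. There are a $(q,k,K,J)$-system and an integer $m\ge2$ that satisfy Eq.~\eqref{eq:cond}, with
\[ k=\Theta\Bigl(\frac{\log(1/\eps)}{\log(1/\gamma)}\Bigr),\qquad q^m\ge d^{5/7},\qquad q\le d^{1/7}.\]
\end{lemma}
\begin{proof}
Let $k$ be the largest integer with $\frac\eta{64}p^{-14k}\ge\eps$. Since $\gamma^{-1}\le p\le\gamma^{-3}$ and $C$ is large, $k$ is positive and has the stated order. Put $J=4k$ and $K=\lceil4k(1+1/\gamma)\rceil$. Then $J/(K-J)\le\gamma$ and $K+1\le5k/\gamma$.

By Bertrand's postulate, $(3k,12k)$ contains two primes, so it contains a prime $\rho\ne p$. Lemma~\ref{lem:curve} gives a curve of genus at most $k$ with at least $(p-1)k/4\ge5k/\gamma$ rational points. Choose distinct rational points $A_0,\dots,A_K$. Let $R$ be the ring of functions with no pole outside $A_0$, and let $\phi_i$ be evaluation at $A_i$.

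By the Riemann--Roch theorem, the functions in $R$ with pole order at most $2k$ form a space of dimension at least $k$. Let $L$ be a $k$-dimensional subspace of it, and let $W$ consist of the functions in $R$ with pole order at most $4k$. A nonzero element of $W$ has at most $4k$ zeros, so this is a $(q,k,K,J)$-system.

We have $\binom KJ\le(eK/J)^J\le p^{4k}$ and $q^{J+1}\le p^{10k}$. Hence $\eps_0\ge\frac\eta{64}p^{-14k}\ge\eps$. Also $d\ge1/\eps\ge p^{14k}$, which gives $q\le d^{1/7}$ and $Kq\le kp^3\le p^{4k}\le d^{2/7}$. Let $m$ be the largest integer with $Kq^m\le d$. Then $q^m>d/(Kq)\ge d^{5/7}\ge q^5$, so $m\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crypto}]
1. Write $\Lambda=\log\log d$, and set
\[ m=\Bigl\lfloor\frac{\log d}{5\Lambda}\Bigr\rfloor,\qquad k=\Bigl\lfloor\frac{\log(1/\eps)}{20\Lambda}\Bigr\rfloor,\qquad N=mk. \]
Choose a prime $q\in[N^2,2N^2]$ and take the Reed--Solomon system. Since $\eps\ge1/d$, we have $q\le(\log d)^4=2^{4\Lambda}$. For large $d$,
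\begin{align*}
Kq^m&\le d^{4/5}(\log d)^4\le d,\\
\frac J{K-J}&\le\frac{4k}{N^2}\le\frac4{m^2}\le\frac1{\log d}\le\gamma,\\
\eps_0&\ge\frac\eta{64}q^{-4k}\ge\frac{\eps^{4/5}}{64\log d}\ge\eps .
\end{align*}
The last step uses $\log(1/\eps)\ge C\Lambda^2$. So Eq.~\eqref{eq:cond} holds.

Let $I$ consist of $(q+1)/2$ residues nearest to zero. Then $\Pr(\zeta\notin I)\le2e^{-N^2/50}\le\eta^2/8$ for large $d$, so Eq.~\eqref{eq:noise} holds as well. Since $1/\eps_0\le d$, Theorem~\ref{thm:red} and exponential LWE give $T\cdot d^{O(1)}\ge2^{\Omega(N)}$. Now $N\ge\log d\cdot\log(1/\eps)/(400\Lambda^2)$, and the factor $d^{O(1)}$ is absorbed when $C$ is large.

2. For fixed $\gamma,\eta$ and large $d$, Lemma~\ref{lem:param} applies with a fixed $q$. It gives $N=mk=\Theta(\log d\cdot\log(1/\eps))$, and so $\log N=O(\Lambda)$. The tables of the system are supplied as advice. Let $\zeta$ be uniform with probability $\eta^2/8$ and zero otherwise, and let $I$ be any set of size $(q+1)/2$ that contains zero. Theorem~\ref{thm:red} gives $T\cdot d^{O(1)}\ge2^{\Omega(N/\log N)}$, and we conclude as before.
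\end{proof}

\subsection{The Proof of the Statistical Query Bound (Theorem~\ref{thm:sq})}
We combine Lemma~\ref{lem:decode} with the orthogonality argument of~\cite{bfj}.
\begin{proof}
Take the system of Lemma~\ref{lem:param} and any $\zeta,I$ that satisfy Eq.~\eqref{eq:noise}. Since $\tilde{\bm x}$ is a fixed function of $a$, every query is a function of $(a,\tilde{\bm y})$. Define $P_*$ by Eq.~\eqref{eq:law} with $r_s(a)$ replaced by $r_*=(q-1)/(2q)$ and with its own normalizing constant. Write $\E_s$ and $\E_*$ for the expectations under $P_s$ and $P_*$, and $\E_a$ for the uniform average over $L^m$.

Put $\xi(t)=\Pr(t+\zeta\notin I)-r_*$. This function has mean zero on $\F_q$ and satisfies $|\xi|\le1$. For a query $\psi$, let $\psi'=\psi-\E_*\psi$. Then $|\psi'|\le2$ and $\E_*\psi'=0$, so
\begin{equation}\label{eq:diff}
\E_s\psi-\E_*\psi=\frac1{2\kappa_s}\E_a\bigl[(r_s(a)-r_*)\psi'(a,2)\bigr]=\frac1{2\kappa_s}\E_\lambda\E_a\bigl[\xi(\lambda(\ip as))\,\psi'(a,2)\bigr].
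\end{equation}

Fix a regular $\lambda$. If $s$ and $s'$ are linearly independent over $\F_q$, then $\lambda(\ip as)$ and $\lambda(\ip a{s'})$ are independent and uniform. Hence the functions $a\mapsto\xi(\lambda(\ip as))$ and $a\mapsto\xi(\lambda(\ip a{s'}))$ are orthogonal, and each has norm at most one. Split the nonzero secrets into $q-1$ families, each containing one point of every line through the origin. Bessel's inequality in each family gives
\[ \sum_{s\ne0}\Bigl(\E_a\bigl[\xi(\lambda(\ip as))\,\psi'(a,2)\bigr]\Bigr)^2\le4(q-1). \]
Jensen's inequality over $\lambda$, Eq.~\eqref{eq:diff} and $\kappa_s\ge\eta/8$ now yield
\begin{equation}\label{eq:bessel}
\sum_{s\ne0}(\E_s\psi-\E_*\psi)^2\le64q/\eta^2 .
\end{equation}

Let the oracle answer $\E_*\psi$ whenever this is within $\tau$ of the truth, and answer exactly otherwise. By averaging, we can fix the learner's randomness so that it succeeds for at least half of the secrets. Consider the run in which every answer is $\E_*\psi$. It has at most $Q$ fixed queries and a fixed output $f_*$. By Eq.~\eqref{eq:bessel}, the actual run differs from it for at most $1+64qQ/(\eta\tau)^2$ secrets. By Lemma~\ref{lem:decode}, $f_*$ succeeds for at most $q^k$ secrets. Thus
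\[ q^N/2\le1+q^k+64qQ/(\eta\tau)^2 .\]
Since $m\ge2$ and $q\ge9$, we have $1+q^k\le q^N/4$. Therefore
\[ Q/\tau^2\ge\frac{\eta^2}{256}q^{N-1}\ge\frac{\eta^2}{256}d^{(5k-1)/7}\ge d^{k/2}. \]
The last step holds because $d\ge8^C$ and $C=C(\eta)$ is large.
\end{proof}

\subsection{The Proof of the Upper Bound (Theorem~\ref{thm:upper})}
We use the Vapnik--Chervonenkis (VC) theorem in the following form. For a class of events of VC dimension $D$, a sample of size $O((D+\log c)/\delta^2)$ makes all empirical frequencies accurate to within $\delta$, except with probability $1/(100c)$.

\begin{lemma}\label{lem:lp}
Let $n\ge C'c^2(d+\log c)/\eps^2$ for a large absolute constant $C'$. With probability at least $0.99$, the following holds for every $\hat{\bm Y}\in\{0,1\}^{n\times c}$ that differs from $\bm Y$ in at most $\eps n/10$ entries: the classifier obtained from Eq.~\eqref{eq:lp} has clean error at most $\eps$.
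\end{lemma}
\begin{proof}
For $\|\bm z\|_\infty\le1$ we have $|\tilde{\bm x}\bm z-\bm x\bm z|\le\gamma$. At the true $\bm Z$, a correct entry of $\hat{\bm Y}$ thus contributes zero to Eq.~\eqref{eq:lp}, and a wrong entry contributes at most one. So the optimum is at most $\eps n/10$.

At the minimizer, a correct entry with $|\bm x_i\hat{\bm z}_j-\bm Y_{ij}|\ge1/2$ contributes at least $1/2-2\gamma\ge1/4$. Counting the wrong entries as well, at most $\eps n/2$ pairs $(i,j)$ satisfy $|\bm x_i\hat{\bm z}_j-\bm Y_{ij}|\ge1/2$.

For each $j$, the events $\{|\bm x\bm z-y_j|\ge1/2\}$ have VC dimension $O(d)$. We apply the VC theorem to the unobserved clean sample with accuracy $\eps/(2c)$, and obtain $\sum_j\Pr(|\bm x\hat{\bm z}_j-y_j|\ge1/2)\le\eps$. Outside these events the largest score belongs to the true class.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
1. Consider the standard majority polynomial $M(t)=\sum_{i>\ell/2}\binom\ell it^i(1-t)^{\ell-i}$. It satisfies $M(t)+M(1-t)=1$. For $|t|\le\gamma$,
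\[ |M(t)|\le2^\ell\bigl(\gamma(1+\gamma)\bigr)^{\ell/2}\le(5\gamma)^{\ell/2}\le\delta .\]
Hence $|M(\tilde{\bm x}\bm z_j)-y_j|\le\delta$, where $\bm z_j$ is the $j$-th column of $\bm Z$.

For a real number $g$, a bit $b$ and a uniform $t\in[0,1]$, we have $\Pr(\mathbf 1[g>t]\ne b)\le|g-b|$. By the choice of $t_j$ and $g_j$, the function $h_j=\mathbf 1[g_j>t_j]$ therefore satisfies
\begin{equation}\label{eq:emp}
\frac1n\sum_i\mathbf 1[h_j(\tilde{\bm x}_i)\ne\tilde{\bm Y}_{ij}]\le\frac1n\sum_i|M(\tilde{\bm x}_i\bm z_j)-\tilde{\bm Y}_{ij}|\le\frac1n\sum_i\mathbf 1[\bm Y_{ij}\ne\tilde{\bm Y}_{ij}]+\delta .
\end{equation}
Both $h_j$ and $y_j=\mathbf 1[\tilde{\bm x}\bm z_j>1/2]$ are polynomial threshold functions of degree at most $\ell$. This class has VC dimension at most $(d+1)^\ell$. With $n=O(((d+1)^\ell+\log c)/\delta^2)$ examples, the VC theorem and the label noise condition give
\[ (1-2\eta)\Pr(h_j(\tilde{\bm x})\ne y_j)\le\Pr(h_j(\tilde{\bm x})\ne\tilde y_j)-\Pr(y_j\ne\tilde y_j)\le3\delta .\]
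A second application of the VC theorem, now with the clean labels, shows that $\hat{\bm Y}$ has at most $4c\delta n/(1-2\eta)=\eps n/10$ wrong entries. Lemma~\ref{lem:lp} completes the proof, with total success probability at least $0.97$.

2. If $\eta=0$, apply Lemma~\ref{lem:lp} to $\hat{\bm Y}=\tilde{\bm Y}$.

3. Let $h_j$ be a halfspace with the fewest disagreements with the noisy labels. Since $y_j$ is a halfspace in $\tilde{\bm x}$, the outer inequality of Eq.~\eqref{eq:emp} holds. The rest of part 1 applies with VC dimension $d+1$.

4. Replace the sums in both steps by expectations, with $h_j(\tilde{\bm x})$ in place of $\hat{\bm Y}_{ij}$, or $\tilde y_j$ if $\eta=0$. Restrict the coefficient vector of $g_j$ to the Euclidean ball of radius $(2d+2)^\ell$, which contains that of $M(\tilde{\bm x}\bm z_j)$. Since $\|\tilde{\bm x}\|_1\le2$, every monomial is bounded by $2^\ell$.

Both steps are then convex problems. Their dimensions, diameters and pointwise Lipschitz constants are $(d+1)^{O(\ell)}$ in the first step and $\poly(cd)$ in the second. Each coordinate of a subgradient is a rescaled statistical query. Projected subgradient descent therefore finds a $\delta$-minimizer with $Q$ and $1/\tau$ polynomial in these quantities and in $1/\delta$~\cite{fgv}. Choose $t_j$ from a grid of mesh $\delta$, using queries of tolerance $\delta$.

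The inequalities in part 1 and in Lemma~\ref{lem:lp} are averages of pointwise inequalities, so they hold for expectations with an additional error $O(\delta)$ per class. The resulting error is $O(\eps)$, and rescaling $\eps$ by a constant finishes the proof.
\end{proof}

\end{document}
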